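\documentclass[11pt,letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Sparse Nearly Orthonormal Bases in Nearly Linear Time\\ and Approximate Oblique $QR$ Factorization\\ for Diagonally Dominant Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Let $A$ be any $m\times m$ symmetric positive definite, diagonally dominant matrix. We give a randomized algorithm that computes one explicit square matrix $Q$ with $\|Q^TAQ-I\|_2\le\eps$ and $\Ot(m)$ nonzeros in $\Ot(\nnz(A))$ operations. Arithmetic is exact, and $\Ot$ hides powers of $1/\eps$ and of $\log(m\kappa)$, where $\kappa$ is a known bound on the condition number. Earlier algorithms of this speed and generality give such a basis only implicitly, as a product of many sparse matrices or as the inverse of one. We apply the basis to the inner product defined by $W^{-1}$, where $W$ is a diagonally dominant covariance matrix. The $R$ factor of an oblique $QR$ factorization of an $m\times n$ matrix $Z$, with loss of orthogonality $\eps$, then costs $\Ot(\nnz(W)+\nnz(Z)+n^\omega)$ operations. The same holds for generalized least squares, up to logarithms of the accuracy. Finally we show that diagonal dominance cannot be replaced by sparsity in the first result.

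\section{Introduction}\label{sec:intro}
A symmetric positive definite matrix $A\in\R^{m\times m}$ defines the oblique inner product $x^TAy$ and the norm $\|x\|_A=(x^TAx)^{1/2}$. An oblique $QR$ factorization of a matrix $Z\in\R^{m\times n}$ of rank $n$ is a factorization $Z=QR$ with $R$ upper triangular and $Q^TAQ=I$. An approximate factor $Q$ is judged by its loss of orthogonality $\|Q^TAQ-I\|_2$.

For $A=I$ the whole space has an orthonormal basis with one nonzero per vector. For other $A$ the usual bases, such as the inverse Cholesky factor, can be dense even when $A$ is tridiagonal. We show that a sparse, nearly orthonormal basis can be computed almost as fast as $A$ can be read, provided that $A$ is \emph{diagonally dominant}: $a_{ii}\ge\sum_{j\ne i}|a_{ij}|$ for all $i$. No assumption is made on the graph of $A$ or on the signs of its off-diagonal entries.

Throughout, $m\ge2$, $0<\eps\le1/2$, and $\kappa$ is a known upper bound on the 2-norm condition number of the diagonally dominant input matrix. We put $\Lambda=\log(m\kappa/\eps)$ and write $\Ot(g)$ for $\Oh(g\,(\Lambda/\eps)^c)$ with an absolute constant $c$. Operations are counted in exact real arithmetic, including square roots, logarithms and draws of random numbers.

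\begin{theorem}\label{thm:main}
Let $A\in\R^{m\times m}$ be symmetric positive definite and diagonally dominant, and let $p_1,\dots,p_m\ge0$ be given. In $\Ot(\nnz(A))$ operations, Algorithm~\ref{alg:basis} computes the entries of a matrix $Q\in\R^{m\times m}$ that satisfies, with probability at least $1-1/m$,
\[
\|Q^TAQ-I\|_2\le\eps,\qquad \nnz(Q)=\Ot(m),\qquad
\sum_i p_i\nnz(Q_{i,:})=\Ot\Big(\sum_i p_i\Big).
\]
\end{theorem}

The last bound keeps the product of $Q^T$ with a prescribed sparse matrix sparse. It is needed for the generalized least squares problem $\min_x\|Zx-b\|_A$, in which $A$ is the inverse of a covariance matrix $W$. Let $\omega>2$ be any exponent for which $n\times n$ matrices can be multiplied in $\Oh(n^\omega)$ operations.

\begin{theorem}\label{thm:qr}
Let $A=W^{-1}$, where $W\in\R^{m\times m}$ is symmetric positive definite and diagonally dominant, and let $Z\in\R^{m\times n}$ have rank $n$. The following hold with probability at least $1-1/m$.
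\begin{enumerate}[(a)]
\item In $\Ot(\nnz(W)+\nnz(Z)+n^\omega)$ operations, Algorithm~\ref{alg:qr} computes an upper triangular $R$ such that $Q=ZR^{-1}$, which is kept in this form, satisfies $\|Q^TAQ-I\|_2\le\eps$.
\item Let $\eps=1/4$, $0<\tau\le1/2$, and let $x_*$ minimize $\|Zx-b\|_A$. A further $\Ot((\nnz(W)+\nnz(Z)+n^2)\log^2(1/\tau))$ operations give an $x$ with $\|Z(x-x_*)\|_A\le\tau\|b\|_A$.
\end{enumerate}
\end{theorem}

Lowery and Langou~\cite{LL} divide oblique $QR$ algorithms according to whether they use a factorization $A=B^TB$. They close by suggesting that a factorization may be affordable for sparse matrices. The algorithms without one, including their PRE-CHOLQR and the methods in \cite{RTSK,IY,Shao}, apply $A$ to at least $n$ vectors. For $A=W^{-1}$ this means $n$ solves with $W$, and a sparse Cholesky factor of $W$ still leaves $n$ triangular solves. Theorem~\ref{thm:main} supplies an approximate factor $B$ of $W^{-1}$ that is itself sparse. This removes the factor $n$ and brings the cost down to the input sparsity time known for the Euclidean case~\cite{CW,NN}. If $W$ and $Z$ have $\Oh(m)$ nonzeros and $n=m^{1/3}$, for example, the cost drops from $\Ot(m^{4/3})$ to $\Ot(m)$.

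A sparse matrix $Q$ with $Q^TAQ\approx I$ is also the goal of factorized approximate inverse preconditioners~\cite{KY,BMT}. Those methods do not come with a general bound on both fill and quality. Such bounds are known for discretized elliptic problems, through multilevel frames~\cite{BPX} and operator adapted wavelets~\cite{Owhadi,SSO}, with constants that depend on the geometry and the coefficients. For general diagonally dominant matrices, nearly linear time algorithms give $Q$ as a product of many sparse matrices~\cite{CCLPT} or as the inverse of a sparse triangular matrix~\cite{LPS,KS}. The sketches in \cite{SS,JS} preserve $x^TA^{-1}x$ for each fixed $x$, but not for all $x$ at once. We know of no published algorithm with the guarantees of Theorem~\ref{thm:main} or Theorem~\ref{thm:qr}. The closest structural result is the localization theorem of Schild, Rao and Srivastava~\cite{SRS}, one of whose estimates we use.

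In Section~\ref{sec:partition} we compute a hierarchy of partitions of unity from a polylogarithmic number of solves. In Section~\ref{sec:fit} we fit a sparse matrix to a matrix that is known only through products. Section~\ref{sec:compress} uses this to compress the gradients of harmonic functions. Theorem~\ref{thm:main} is proved in Section~\ref{sec:basis} and Theorem~\ref{thm:qr} in Section~\ref{sec:qr}. Section~\ref{sec:tight} gives lower bounds.

\paragraph{Notation.}
The letter $c$ is an absolute constant, and $K$ is a quantity of the form $c(\Lambda/\eps)^c$. Both may change between occurrences. When a parameter is chosen to absorb a factor $K$, that factor does not depend on the parameter. The symbols $\le$ and $|\cdot|$ act entrywise, as do products, squares and logarithms of vectors, and $\preceq$ is the positive semidefinite order. We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\|X\|_*$ is the sum of the singular values of $X$.

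Graphs are connected, have at least two vertices, and may have parallel edges. An edge $j$ has a weight $c_j>0$, and $c_{uv}$ is the total weight between $u$ and $v$. The Laplacian $L$ defines the energy
\[
\E(f)=f^TLf=\sum_{\{u,v\}}c_{uv}(f(u)-f(v))^2,
\]
and $\gap(L)$ is its second smallest eigenvalue. We call a graph \emph{tame} if its number of edges, its total weight and $1/\gap(L)$ are at most $e^{c\Lambda}$. The harmonic extension of a vector given on a vertex set $B$ is its extension of least energy. That energy is the quadratic form of a Laplacian on $B$, the Schur complement onto $B$.

We use three known randomized kernels on matrices of order at most $e^{c\Lambda}$.
\begin{enumerate}[(K1)]
\item For a positive definite, diagonally dominant $M$, a setup of $\Ot(\nnz(M))$ operations defines a symmetric $M^\sharp$ with $(1-\eta)M^{-1}\preceq M^\sharp\preceq(1+\eta)M^{-1}$. It is applied to a vector in $\Ot(\nnz(M)\log(1/\eta))$ operations \cite{ST,KS}.
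\item Let $\Sigma$ be the Schur complement of $L$ onto $B$. In $\Ot(\eta^{-2}\nnz(L))$ operations one can compute a Laplacian $\Sigma'$ with $\Oh(\eta^{-2}\Lambda|B|)$ edges and $(1-\eta)\Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma$ \cite{DKPRS}. The case in which $B$ contains all vertices is \cite{SS}.
\item Multiplying two matrices by a common Gaussian matrix with $\Oh(\eta^{-2}\Lambda)$ columns gives the inner product of any two of their rows, with an error of at most $\eta$ times the product of the row norms \cite{JL}. Multiplying a matrix by $\Oh(\Lambda)$ Cauchy vectors gives, for each row, a number between its 1-norm and twice its 1-norm \cite{Indyk}.
\end{enumerate}
Here $0<\eta\le1/2$. Every randomized step uses fresh random numbers, and its failure probability can be made at most $e^{-c\Lambda}$ for any fixed $c$. This is what ``with high probability'' means below. There are $\Ot(1)$ such steps in all, so we assume that they all succeed.

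\section{Partitions of Unity based on Shifted Solves}\label{sec:partition}
Consider a tame graph with vertex set $V$. A partition of unity is a family of nonnegative vectors whose sum is $\one$. Put $\lambda_0=\max_vL_{vv}$ and $\lambda_i=2^{-i}\lambda_0$. Take $r\ge1$ with $r=\Oh(\Lambda)$ and $\lambda_r\le\gap(L)/(2|V|)$, and let
\[
M_i=L+\lambda_iI,\qquad S_i=\lambda_iM_i^{-1}.
\]
The matrix $S_i$ is symmetric and its rows are probability vectors. At level $i$ we group vertices whose rows overlap. The rows are never formed. We compare them through heavy tailed right-hand sides, as in precision sampling~\cite{AKO}.

For $y\in\R^d$ and $C\in\mathbb{Z}^d$, let $b_C(y)$ be the length of the set of $s\in[0,1]$ with $\lfloor y+s\one\rfloor=C$. These are the hat functions of the Freudenthal triangulation. They sum to one. At most $d+1$ of them are nonzero at $y$, and those are found by sorting the fractional parts of $y$. Also $b_C(y)>0$ implies $\|y-C\|_\infty\le1$. The set of $s$ is an interval whose endpoints are 1-Lipschitz in the $\infty$-norm, so $|b_C(y)-b_C(y')|\le2\|y-y'\|_\infty$.

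Algorithm~\ref{alg:partition} gives the construction. It uses $d=\Oh(\Lambda^2)$, $\Xi=10^6|V|^2$, and a tolerance $\eta=e^{-c\Lambda}\le1/4$ with $8\eta^2\lambda_0\le\lambda_r$. Since $S_i\xi^t\ge\one$, (K1) attains this tolerance.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{a tame graph}
\Output{partitions of unity $\{\chi_C:C\in\C_i\}$ and vectors $\gamma_i$, for $0\le i\le r$}
$\C_0=V$ with $\chi_v=e_v$; \ $\C_r$ has the single vector $\one$; \ $g_0=\lambda_0\one$; \ $g_r=\lambda_r\one$\;
\For{$i=1,\dots,r-1$}{
draw $\xi^1,\dots,\xi^d\in\R^V$ with independent entries $\min(1/s,\Xi)$, $s$ uniform on $(0,1)$\;
compute $\tilde y(v)$ within $\eta$ of $y(v)=(\log(S_i\xi^t)(v))_{t\le d}$ in the $\infty$-norm\;
$\chi_C(v)=b_C(\tilde y(v))$; \ $\C_i$ indexes the nonzero $\chi_C$\;
$g_i(v)=\lambda_i+\sum_uc_{uv}\min(1,\|\tilde y(u)-\tilde y(v)\|_\infty^2)$\;
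}
$\gamma_i=8(g_{i-1}+g_i+g_{i+1})$, where $g_{-1}=g_{r+1}=0$\;
\caption{PARTITION}\label{alg:partition}
\end{algorithm}

The index sets $\C_i$ are regarded as disjoint. For $C\in\C_i$ and every $v$ we have $\sum_uc_{uv}(\chi_C(u)-\chi_C(v))^2\le4g_i(v)$. Let $\phi=\chi_C\chi_{C'}$ with $C\in\C_{i-1}$ and $C'\in\C_i$. Every edge that contributes to $\E(\phi)$ has an endpoint in $\supp\phi$, and both factors lie in $[0,1]$. Hence
\begin{equation}\label{eq:product}
\E(\phi)\le8\sum_{v\in\supp\phi}(g_{i-1}(v)+g_i(v))\le\sum_{v\in\supp\phi}\min(\gamma_{i-1}(v),\gamma_i(v)).
\end{equation}

\paragraph{Vertices in a common support have overlapping rows.}
Let $\pi,\pi'$ be probability vectors on $V$ with $\sum_z\min(\pi_z,\pi'_z)\le1/100$, and let $\xi$ be drawn as in the algorithm. Its entries have mean $\mu=1+\log\Xi$. The indices with $\pi_z\le50\pi'_z$ have $\pi$-mass at most $1/2$. So the indices with $\pi_z>50\pi'_z$ and $\pi_z\ge1/(4|V|)$ have $\pi$-mass at least $1/4$. For each such $z$ consider the event
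\[
\pi_z\xi_z\ge200\mu\qquad\text{and}\qquad\sum_{z'\ne z}(\pi_{z'}+\pi'_{z'})\xi_{z'}\le4\mu .
\]
Since $1\le200\mu/\pi_z\le\Xi$, independence and Markov's inequality show that its probability is at least $\pi_z/(400\mu)$. These events are disjoint, and each implies $\pi^T\xi\ge25\,\pi'^T\xi$. The last inequality therefore has probability at least $1/(1600\mu)$.

Take $d$ to be a sufficiently large multiple of $\Lambda^2$. With high probability, any two vertices whose rows of $S_i$ overlap by at most $1/100$ then satisfy $\|y(u)-y(v)\|_\infty\ge\log25>3$. Two vertices in a common support satisfy $\|y(u)-y(v)\|_\infty\le2+2\eta<3$. Thus
\begin{equation}\label{eq:overlap}
\sum_z\min((S_i)_{uz},(S_i)_{vz})>1/100\qquad\text{for }u,v\in\supp\chi_C,\ C\in\C_i,\ i\ge1 .
\end{equation}
For $i=r$ this holds because $\|S_r-\one\one^T/|V|\|_2\le1/(2|V|)$, so that all entries of $S_r$ are at least $1/(2|V|)$.

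\paragraph{The vectors $M_i^{-1}\gamma_i$ are bounded.}
Drop the index $i$ and let $F=S\xi$. Then $\one\le F\le\Xi\one$ and $LF=\lambda(\xi-F)$. The function $\psi(x)=e^x-1-x$ is at least $\min(1,x^2)/3$, and
\[
(L\log F)(v)=\sum_uc_{uv}\psi\Big(\log\frac{F(u)}{F(v)}\Big)+\frac{(LF)(v)}{F(v)} .
\]
The last term is at least $-\lambda$. So the sum is at most $(M(\one+\log F))(v)$. We apply the nonnegative matrix $M^{-1}$ and add over the $d$ coordinates. We also use
\[
\min(1,\|\tilde y(u)-\tilde y(v)\|_\infty^2)\le2\min(1,\|y(u)-y(v)\|_\infty^2)+8\eta^2 .
\]
The result is $M_i^{-1}g_i\le(2+6d\mu)\one$, which holds trivially for $i=0$ and $i=r$. The identity $M_i^{-1}=(I+S_i)M_{i-1}^{-1}$ compares adjacent levels in both directions and gives
\begin{equation}\label{eq:potential}
M_i^{-1}\gamma_i\le K\one .
\end{equation}
We will twice use the following fact. If $M$ is positive definite, $M^{-1}\ge0$ and $\gamma\ge0$, then
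\begin{equation}\label{eq:hardy}
M^{-1}\gamma\le K\one\quad\Longrightarrow\quad\diag(\gamma)\preceq KM .
\end{equation}
Indeed, the spectral radius of $M^{-1}\diag(\gamma)$ is at most its $\infty$-norm.

\paragraph{A Poincar\'e inequality.}
Fix $f\in\R^V$ and a level $i\ge1$, and put $\bar f=Sf$. Write
\[
\sigma(v)^2=\sum_zS_{vz}(f(z)-f(v))^2=(f-\bar f)(v)^2+\vartheta(v),\qquad \vartheta=S(f^2)-\bar f^2 .
\]
Since $f-\bar f=M^{-1}Lf$, \eqref{eq:potential} and \eqref{eq:hardy} give
\[
\gamma^T(f-\bar f)^2\le Kf^TLM^{-1}Lf\le K\E(f).
\]
From $L\bar f=\lambda(f-\bar f)$ we obtain
\[
(M\vartheta)(v)=\lambda(f-\bar f)(v)^2+\sum_uc_{uv}(\bar f(u)-\bar f(v))^2\ge0 .
\]
These entries sum to at most $2\E(f)$, because $\bar f$ minimizes $\lambda\|f-g\|_2^2+\E(g)$ over $g$. Hence $\gamma^T\vartheta=(M^{-1}\gamma)^TM\vartheta\le K\E(f)$, and so $\sum_v\gamma(v)\sigma(v)^2\le K\E(f)$.

For $C\in\C_i$ let $a_C=f(u)$, where $u$ minimizes $\sigma$ on $\supp\chi_C$. By \eqref{eq:overlap}, every $v\in\supp\chi_C$ satisfies
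\[
(f(v)-a_C)^2\le200(\sigma(v)^2+\sigma(u)^2)\le400\,\sigma(v)^2 .
\]
Summing over the supports and the levels completes the proof of the next theorem.

\begin{theorem}\label{thm:partition}
On a tame graph, Algorithm~\ref{alg:partition} takes $\Ot(\nnz(L))$ operations. Each vertex lies in at most $K$ supports, the entries of $\gamma_i$ lie in $[e^{-c\Lambda},e^{c\Lambda}]$, and \eqref{eq:product} holds. With high probability, for every $f\in\R^V$,
\begin{equation}\label{eq:poincare}
\sum_{i=1}^r\sum_{C\in\C_i}\ \min_{a\in\R}\sum_{v\in\supp\chi_C}\gamma_i(v)(f(v)-a)^2\le K\E(f).
\end{equation}
\end{theorem}

\section{Fitting a Sparse Matrix from Products}\label{sec:fit}
Suppose that a matrix $T$, with dimensions at most $e^{c\Lambda}$, is known only through products with $T$ and $T^T$. We are also given a sparse matrix $N'\ge0$ and numbers $1/K\le\delta\le1\le\rho\le K$. We assume that there are unknown matrices $T_0$ and $N$ with
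\begin{equation}\label{eq:fithyp}
\|T-T_0\|_2\le\delta,\qquad|T_0|\le N,\qquad\|N\|_2\le\rho,\qquad\|N-N'\|_2\le\delta^2/\rho .
\end{equation}
We show that $T$ can be approximated on the pattern of $N'$, although $N'$ need not resemble $N$ entry by entry. Put $a=\rho/\delta$.

\paragraph{Existence.}
The argument is modeled on the duality proof of the dense model theorem~\cite{RTTV}. By the minimax theorem,
\begin{equation}\label{eq:minimax}
\min_{|X|\le aN'}\|T_0-X\|_2=\max_{\|\Gamma\|_*\le1}\big(\langle\Gamma,T_0\rangle-a\langle|\Gamma|,N'\rangle\big).
\end{equation}
Write $\Gamma_{jk}=u_j^Tv_k$ with $\sum\|u_j\|_2^2\le1$ and $\sum\|v_k\|_2^2\le1$. Let $\Gamma'_{jk}=\Gamma_{jk}^2/(\|u_j\|_2\|v_k\|_2)$, with $0/0=0$. This is the inner product of $u_j\otimes u_j/\|u_j\|_2$ and $v_k\otimes v_k/\|v_k\|_2$, so $\|\Gamma'\|_*\le1$. Moreover
\[
0\le\Gamma'_{jk}\le|\Gamma_{jk}|\le a\Gamma'_{jk}+\|u_j\|_2\|v_k\|_2/(4a).
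\]
It follows that
\[
\langle\Gamma,T_0\rangle\le\langle|\Gamma|,N\rangle\le a\langle\Gamma',N\rangle+\frac{\rho}{4a}
\le a\langle|\Gamma|,N'\rangle+\delta+\frac\delta4 .
\]
By \eqref{eq:minimax} there is an $X_*$ with $|X_*|\le aN'$ and $\|T-X_*\|_2\le3\delta$.

\paragraph{Computation.}
We use the Frank--Wolfe method, with the gradient sketched as in~\cite{AK}. Let $q=\Oh(\Lambda)$ be a multiple of 4 so large that $k^{1/q}\le2$, where $k$ is the smaller dimension of $T$. The Schatten $q$-norm then satisfies $\|\cdot\|_2\le\|\cdot\|_{(q)}\le2\|\cdot\|_2$. Algorithm~\ref{alg:fit} decreases the convex function $\Psi(X)=\frac12\|X-T\|_{(q)}^2$, using a step length $\eta$ fixed below.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{products with $T$ and $T^T$; \ $N'$, $\delta$, $\rho$}
\Output{$X$ supported on the pattern of $N'$}
$X=0$\;
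\For{$\Oh(\Lambda/\eta)$ steps}{
with $E=X-T$, estimate $(EE^T)^{q/2-1}E$ on the pattern of $N'$ by (K3)\;
$X^+_{jk}=-aN'_{jk}\sign(\text{estimate of entry }jk)$\;
$X=(1-\eta)X+\eta X^+$\;
}
\caption{FIT}\label{alg:fit}
\end{algorithm}

All iterates satisfy $|X|\le aN'$. So $X$, $X^+$ and $E$ have norm at most $K$. For $E\ne0$ the gradient of $\Psi$ is
\[
\Gamma=\|E\|_{(q)}^{2-q}\,U_1U_2^T,\qquad U_1=(EE^T)^{q/4},\qquad U_2^T=(EE^T)^{q/4-1}E,
\]
and for $E=0$ it is zero. H\"older's inequality gives $\|U_1\|_F\|U_2\|_F\le2\|E\|_{(q)}^{q-1}$. We apply (K3) to $U_1$ and $U_2$ with accuracy $\eta$, which takes $\Oh(q\Lambda/\eta^2)$ products. An estimate can have the wrong sign only if the true entry is no larger than the error. Therefore
\[
\langle\Gamma,X^+\rangle\le-a\langle|\Gamma|,N'\rangle+4\eta a\|N'\|_2\|E\|_{(q)}\le\langle\Gamma,X_*\rangle+K\eta .
\]
The inequality of Ball, Carlen and Lieb~\cite{BCL} states that, for $q\ge2$,
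\[
\tfrac12\|E+Y\|_{(q)}^2+\tfrac12\|E-Y\|_{(q)}^2\le\|E\|_{(q)}^2+(q-1)\|Y\|_{(q)}^2 .
\]
With convexity it gives $\Psi(X+Y)\le\Psi(X)+\langle\Gamma,Y\rangle+q\|Y\|_{(q)}^2$. Convexity also gives $\langle\Gamma,X_*-X\rangle\le\Psi(X_*)-\Psi(X)$. Hence one step satisfies
\[
\Psi(X_{\rm new})-\Psi(X_*)\le(1-\eta)(\Psi(X)-\Psi(X_*))+K\eta^2 .
\]
Choose $\eta=\delta^2/K$. After $\Oh(\Lambda/\eta)$ steps, $\Psi(X)\le\Psi(X_*)+2\delta^2\le20\delta^2$.

\begin{theorem}\label{thm:fit}
Assume \eqref{eq:fithyp} with $1/K\le\delta\le1\le\rho\le K$. With high probability, Algorithm~\ref{alg:fit} returns a matrix $X$ on the pattern of $N'$ with $\|T-X\|_2\le7\delta$. It uses $\Ot(1)$ products with $T$ and $T^T$, and $\Ot(1)$ further operations for each row, column and nonzero of $N'$.
\end{theorem}

\section{Compression of Harmonic Gradients}\label{sec:compress}
Consider a tame graph with vertex set $V$, a set $B$ of at least two vertices, and $\Omega=V\setminus B$. For $k\in B$ let $h_k$ be the harmonic extension of $e_k\in\R^B$, and let $H$ have these columns. By the maximum principle, every row of $H$ is a probability vector. Put
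\[
d_k=\E(h_k)=(Lh_k)(k)=\sum_uc_{uk}(1-h_k(u)).
\]
Since $h_k$ takes the values 0 and 1, $d_k\ge\gap(L)/2$.

Orient the edges. For $j=(u,v)$ write $\partial_jf=f(u)-f(v)$ and $(\nabla f)_j=\sqrt{c_j}\,\partial_jf$. Given a diagonal matrix $D$ with $d_k/2\le D_{kk}\le2d_k$ and a set $J$ of edges, we seek a sparse approximation of
\[
T=(\nabla HD^{-1/2})_{J,:}
\]
with an error of order $\delta$, where $1/K\le\delta\le1$. The rows of $H$ in $\Omega$ form the matrix $-L_{\Omega\Omega}^{-1}L_{\Omega B}$, and $L_{\Omega\Omega}\succeq\gap(L)I/|V|$. By (K1) we can therefore multiply by fixed matrices within $e^{-c\Lambda}$ of $H$ and $T$, for any $c$, and by their transposes.

Let $t_j=\sum_k|\partial_jh_k|$. The Cauchy sketch in (K3) gives weights $w_j>0$ with
\begin{equation}\label{eq:w}
c_jt_j^2\le w_j\le8c_jt_j^2+\iota_j,\qquad\sum_j\iota_j\le\gap(L)/|V|^2,
\end{equation}
where the $\iota_j\ge0$ account for the inexact solves. Algorithm~\ref{alg:compress} reads a sparsity pattern off a Schur complement. Its parameters $\beta\ge1$ and $\theta\le1/2$ are fixed below.

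\begin{algorithm}[htbp]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{a tame graph; \ $B$, $D$, $J$, $\delta$}
\Output{a sparse approximation $X$ of $T$}
compute the weights \eqref{eq:w}\;
for each $j\in J$ add a vertex $j$, joined to both ends of the edge $j$ with weight $\theta w_j$\;
compute $\Sigma'$ by (K2) for the enlarged graph, the set $B\cup J$ and accuracy $\theta^{3/2}$\;
$N'=-\theta^{-1}\diag(w)^{-1/2}\Sigma'_{JB}D^{-1/2}$\;
compute $X$ by FIT with the sparse matrix $\beta N'$\;
\caption{COMPRESS}\label{alg:compress}
\end{algorithm}

Let $E$ have the rows $\sqrt{w_j}(e_u+e_v)^T$ for $j=(u,v)\in J$, and put $N=EHD^{-1/2}$. We check \eqref{eq:fithyp} for $\beta N$ and $\beta N'$. Let $\bar c$ be the total edge weight and $\tau=\gap(L)/(2|B|\bar c)$. Then $|B|\tau\bar c\le d_k$ and $0<\log(1/\tau)=\Oh(\Lambda)$.

\paragraph{Most of $T$ is dominated by $\beta N$.}
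For $j=(u,v)$ put $\bar h_{jk}=h_k(u)+h_k(v)$. The vector $Lh_k$ vanishes on $\Omega$, and $h_k$ vanishes on $B\setminus\{k\}$. Hence
\[
\sum_jc_j\frac{(\partial_jh_k)^2}{\bar h_{jk}+\tau}\le\sum_jc_j\,\partial_jh_k\,\partial_j\log(\one+h_k/\tau)=d_k\log(1+1/\tau),
\]
where the sums run over all edges. If $\bar h_{jk}<\tau$, then $(\partial_jh_k)^2/\bar h_{jk}\le\tau$, with $0/0=0$. So
\begin{equation}\label{eq:fisher}
\sum_jc_j(\partial_jh_k)^2/\bar h_{jk}\le2d_k\log(1+1/\tau)+\tau\bar c\le Kd_k .
\end{equation}
An estimate of this form is the main step in \cite[Prop.~3.2]{SRS}.

Let $T_1$ keep the entries of $T$ with $|T_{jk}|>\beta N_{jk}$, and let $T_0=T-T_1$. For these entries $t_j<|\partial_jh_k|/(\beta\bar h_{jk})$. By the Cauchy--Schwarz inequality and \eqref{eq:fisher},
\begin{equation}\label{eq:trunc}
\|T_1x\|_2^2\le\sum_{j\in J}c_jt_j\sum_{k:(T_1)_{jk}\ne0}|\partial_jh_k|\frac{x_k^2}{D_{kk}}\le\frac K\beta\|x\|_2^2 .
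\end{equation}

\paragraph{The norm of $N$.}
Let $\Delta$ be diagonal, with $\Delta_{vv}$ the sum of $w_j$ over the edges $j\in J$ at $v$. Then $E^TE\preceq2\Delta$. We bound $\Delta$ by an entropy argument of the kind used in~\cite{BDKY}. The entropy $s(v)=-\sum_kh_k(v)\log h_k(v)$ lies in $[0,\log|B|]$ and vanishes on $B$. For $v\in\Omega$, harmonicity and Pinsker's inequality give
\[
(Ls)(v)=\sum_uc_{uv}\sum_kh_k(u)\log\frac{h_k(u)}{h_k(v)}\ge\frac12\sum_{j\ni v}c_jt_j^2 .
\]
If $h_k(v)=0$, then $h_k$ vanishes at all neighbors of $v$ and the term is omitted. Thus $\Delta_{vv}\le16(Ls)(v)+\gap(L)/|V|^2$ on $\Omega$. It follows that $L_{\Omega\Omega}^{-1}\Delta_{\Omega\Omega}\one\le(16\log|B|+1)\one$, and \eqref{eq:hardy} gives
\begin{equation}\label{eq:deltaform}
\Delta_{\Omega\Omega}\preceq KL_{\Omega\Omega}.
\end{equation}

For $x\in[0,1]$ we have $-x\log x\le1-x$ and $-x\log x\le x\log(1/\tau)+\tau$. Using the first bound for $h_k(u)$ and the second for the other entries,
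\[
s(u)\le(1+\log(1/\tau))(1-h_k(u))+|B|\tau .
\]
Since $h_k^TLs=s^TLh_k=0$, we obtain
\[
\sum_{v\in\Omega}h_k(v)(Ls)(v)=-(Ls)(k)=\sum_uc_{uk}s(u)\le Kd_k .
\]
An edge $j$ between $k$ and $u$ has $t_j=2(1-h_k(u))$, so $\Delta_{kk}\le33d_k$. Altogether $\sum_v\Delta_{vv}h_k(v)\le Kd_k$. Jensen's inequality $(Hx)(v)^2\le\sum_kh_k(v)x_k^2$ now gives
\begin{equation}\label{eq:normN}
\|\Delta^{1/2}HD^{-1/2}\|_2\le K,\qquad\|N\|_2\le K .
\end{equation}

\paragraph{The distance from $N$ to $N'$.}
Let $\Sigma$ be the exact Schur complement that $\Sigma'$ approximates. Let $H^\theta$ contain the harmonic extensions of the $e_k$, $k\in B$, in the enlarged graph, with zero values on $J$ and restricted to $V$. Then
\[
-\theta^{-1}\diag(w)^{-1/2}\Sigma_{JB}=EH^\theta,\qquad
(H-H^\theta)_{\Omega,:}=\theta(L_{\Omega\Omega}+\theta\Delta_{\Omega\Omega})^{-1}\Delta_{\Omega\Omega}H_{\Omega,:},
\]
and $H=H^\theta$ on $B$. By \eqref{eq:deltaform} and \eqref{eq:normN}, $\|N-EH^\theta D^{-1/2}\|_2\le K\theta$.

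Testing the minimum that defines $\Sigma$ with the extension by zero gives $\Sigma_{JJ}\preceq2\theta\diag(w)$. Testing it with $H$ gives $\Sigma_{BB}\preceq H^T(L+\theta\Delta)H\preceq KD$. Here we used \eqref{eq:normN} and the fact that $H^TLH$ is a Laplacian with diagonal entries $d_k$. Since $|x^T(\Sigma'-\Sigma)y|\le\theta^{3/2}(x^T\Sigma x)^{1/2}(y^T\Sigma y)^{1/2}$, we get $\|N'-EH^\theta D^{-1/2}\|_2\le K\theta$. Hence $\|N-N'\|_2\le K\theta$. Also $N'\ge0$, because $\Sigma'$ is a Laplacian.

Now choose $\beta=K/\delta^2$, so that $\|T_1\|_2\le\delta/2$ by \eqref{eq:trunc}. Next choose $\rho=K\beta$, and finally $\theta=\delta^2/(K\beta\rho)$. Then \eqref{eq:fithyp} holds for the inexact version of $T$, and Theorem~\ref{thm:fit} gives the following result.

\begin{theorem}\label{thm:compress}
Let the graph be tame, $|B|\ge2$, $d_k/2\le D_{kk}\le2d_k$ and $1/K\le\delta\le1$. With high probability, Algorithm~\ref{alg:compress} takes $\Ot(\nnz(L)+|J|)$ operations and returns $X$ with
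\[
\|(\nabla HD^{-1/2})_{J,:}-X\|_2\le8\delta,\qquad\nnz(X)=\Ot(|J|+|B|).
\]
\end{theorem}

\section{Construction of the Sparse Basis}\label{sec:basis}
Algorithm~\ref{alg:basis} lists the steps, which are defined in the paragraphs that follow. We first define a dense, nearly orthonormal basis without forming it. The partitions of unity reconstruct each of its vectors from a gradient, and Theorem~\ref{thm:compress} makes those gradients sparse. The elimination order ensures that functions with large supports are needed only by the few vectors that come last.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$A\in\R^{m\times m}$ positive definite and diagonally dominant; \ $p$, $\eps$, $\kappa$}
\Output{$Q\in\R^{m\times m}$}
reduce $A$ to a sparse graph $\G$ and a set of spare coordinate vectors\;
run PARTITION on $\G$, and form the extended graph $\hat\G$ and the matrix $\Phi$\;
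choose the nested vertex sets $B_0\supset B_1\supset\cdots$\;
\For{each stage $i$}{
\lFor{each class $J$ of edges}{compute $X_{iJ}$ by COMPRESS for $\hat\G$, $B_i$, $D_i$, $J$}
$Q_i=\sum_J\Phi_{:,J}X_{iJ}U_i$\;
}
$Q=[Q_0,Q_1,\dots,\text{unused spare vectors}]$\;
\caption{SPBASIS}\label{alg:basis}
\end{algorithm}

Put $\delta=\eps/10$. Scale $A$ so that $\max_ia_{ii}=1$, which makes $A\succeq I/\kappa$. Scale the $p_i$ to have sum $m$, unless they all vanish, and then add 1 to each. Now $p_i\ge1$ and $\sum p_i\le2m$. The \emph{price} of a matrix $X$ with $m$ rows is $\sum_ip_i\nnz(X_{i,:})$. Both sparsity bounds of Theorem~\ref{thm:main} follow if $Q$ has price $\Ot(m)$.

\paragraph{Reduction to a graph.}
We use Gremban's double cover~\cite{Gremban}, with vertices $0,\pm1,\dots,\pm m$. For $i<j$ with $a_{ij}\ne0$, join $i$ to $-\sign(a_{ij})j$ and $-i$ to $\sign(a_{ij})j$, each with weight $|a_{ij}|/2$. Join $i$ and $-i$ to $0$ with weight $(a_{ii}-\sum_{j\ne i}|a_{ij}|+\delta/\kappa)/2$. This graph is tame. A function is odd if $f(-v)=-f(v)$. The odd function with $f(i)=x_i$ for $i>0$ has energy $x^T(A+\delta I/\kappa)x$.

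Call a graph \emph{mirrored} if it has an automorphism $v\mapsto-v$ of order two whose only fixed vertex is $0$. When we apply (K2) to a mirrored graph and a set $B=-B$, we average the result with its mirror image. The result is mirrored and has the same accuracy. Call a set $F=-F$ with $0\notin F$ \emph{uncoupled} if every edge within $F$ joins some $k$ to $-k$.

Consider a mirrored graph with $\ell\ge3$ vertices, at most $K\ell$ edges, and vertex weights $\nu_v=\nu_{-v}\ge0$ of sum at most $\bar\nu$. At most $\ell/6$ vertices have more than $12K$ neighbors, and at most $\ell/6$ have weight above $6\bar\nu/\ell$. After removing these and the vertex $0$, at least $\ell/3$ vertices remain. A greedy choice of pairs among them gives, in linear time, an uncoupled set $F$ with
\begin{equation}\label{eq:greedy}
|F|\ge\ell/K,\qquad\text{each }k\in F\text{ having at most $K$ neighbors and }\nu_k\le6\bar\nu/\ell .
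\end{equation}

Sparsify the double cover by (K2) with accuracy $\delta$. The energy of odd functions in the sparsified graph defines a matrix $A_1$ with
\begin{equation}\label{eq:A1}
(1-\delta)A\preceq A_1\preceq(1+\delta)^2A .
\end{equation}
Choose $F$ by \eqref{eq:greedy} with the weights $p_{|k|}$, and weight zero at $0$. If $F$ contains every pair, remove one pair from it. Let $m_0=|F|/2\ge m/K$, and let $V$ be the set of remaining vertices. Let $\G$, with energy $\E$, be the exact Schur complement onto $V$. It is mirrored, has $\Ot(m)$ edges, and is computed one pair at a time. It is tame, since a Schur complement does not decrease the gap or increase the trace.

For $f\in\R^V$, extend $f$ harmonically to $F$ and put $(Pf)_i=(f(i)-f(-i))/2$. Each row of $P$ has at most $K$ nonzeros, and
\begin{equation}\label{eq:P}
P\one=0,\qquad\|Pf\|_{A_1}^2\le\E(f),\quad\text{with equality for odd }f .
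\end{equation}
The $m_0$ vectors $e_k/\|e_k\|_{A_1}$ with $k\in F$ and $k>0$ are the \emph{spare vectors}. They are $A_1$-orthonormal, they are $A_1$-orthogonal to the range of $P$, and each has price at most 12.

\paragraph{The extended graph.}
Run PARTITION on $\G$. Form $\hat\G$, with energy $\hat\E$, by adding the following to $\G$.
\begin{enumerate}[(i)]
\item For $C\in\C_i$ with $i\ge1$, add a vertex $C$. Join it to each $v\in\supp\chi_C$ by a \emph{star edge} of weight $\theta_1\gamma_i(v)$.
\item For $C\in\C_{i-1}$ and $C'\in\C_i$ with $\phi_j=\chi_C\chi_{C'}$ not constant, add a \emph{link} $j=(C,C')$ of weight $\theta_2\E(\phi_j)$.
\item Add a mirror image $-C$ of every new vertex, and the mirror images of all new edges.
\end{enumerate}
Let $\hat f$ be a function on $\hat\G$ and $f$ its restriction to $V$. For a new vertex $C$, let $\alpha_C$ be the total weight of its star edges $j=(C,v)$, and put
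\[
\zeta_C=\alpha_C^{-1/2}\sum_{j=(C,v)}c_j(\hat f(C)-f(v)).
\]
The energy of all star edges equals $\mathcal V(f)+\sum_C\zeta_C^2$, where $\mathcal V(f)$ is its minimum over the values at the new vertices. By \eqref{eq:poincare} we can take $\theta_1=\delta/K$ so that $\mathcal V(f)\le\delta\E(f)$. By \eqref{eq:product}, a link satisfies
\[
\E(\phi_j)(\partial_j\hat f)^2\le2\sum_{v\in\supp\phi_j}\Big(\gamma_{i-1}(v)(\hat f(C)-f(v))^2+\gamma_i(v)(\hat f(C')-f(v))^2\Big).
\]
The first term is zero when $i=1$. Each star edge occurs on the right for at most $K$ links. So we can take $\theta_2=\delta\theta_1/K$ to make the energy of the links at most $\delta$ times that of the star edges.

The graph $\hat\G$ is mirrored and has $\Ot(m)$ edges. It is tame, because every new vertex is joined to $V$ with weight at least $e^{-c\Lambda}$.

For $C\in\C_0\cup\dots\cup\C_r$, let $\nu_C$ be the sum of $p_i$ over the rows $i$ of $P$ that have a nonzero in a column belonging to $\supp\chi_C$. These weights are symmetric on $\C_0=V$, and we set $\nu_{-C}=\nu_C$ for the new vertices. Their sum $\bar\nu$ is $\Ot(m)$, since each row of $P$ meets at most $K$ supports. Let $\mathcal S$ be the set of new vertices with $\nu_C>\bar\nu/m_0$, and put $B_0=V\cup\mathcal S$.

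Since $|\mathcal S|<m_0$, each pair $\pm C$ in $\mathcal S$ can be given its own spare vector $z_C$. Let $\mathcal S^+$ contain the member of each pair that was added in (i), and define
\[
\Theta\hat f=Pf+\sqrt2\sum_{C\in\mathcal S^+}\zeta_Cz_C\in\R^m .
\]
For odd $\hat f$ we have $\|\Theta\hat f\|_{A_1}^2=\E(f)+\sum_{C\in\mathcal S}\zeta_C^2$. If $\hat f$ is also harmonic outside $B_0$, then
\begin{equation}\label{eq:isometry}
\|\Theta\hat f\|_{A_1}^2\le\hat\E(\hat f)\le(1+2\delta)\|\Theta\hat f\|_{A_1}^2 .
\end{equation}
The lower bound drops nonnegative terms. For the upper bound, compare $\hat f$ with the extension from $B_0$ that has $\zeta_C=0$ for all $C\notin\mathcal S$.

\paragraph{A dense basis.}
For $i=0,1,\dots$, until $B_i=\{0\}$, use (K2) with accuracy $\delta$ to approximate the Schur complement of $\hat\G$ onto $B_i$ by $\Sigma_i$. Choose an uncoupled set $F_i$ in $\Sigma_i$ by \eqref{eq:greedy} with the weights $\nu$, and put $B_{i+1}=B_i\setminus F_i$. There are at most $K$ stages. Each $\Sigma_i$ is computed from $\hat\G$ itself, so their errors do not accumulate.

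Let $H_i$ be the harmonic extension from $B_i$ in $\hat\G$, and let $D_i$ be the diagonal of $\Sigma_i$. Let $U_i$ have one column
\[
D_i^{1/2}(e_k-e_{-k})\big/\big((e_k-e_{-k})^T\Sigma_i(e_k-e_{-k})\big)^{1/2}
\]
for each pair in $F_i$. The off-diagonal entries of $\Sigma_i$ are nonpositive, so $\|U_i\|_2\le1$. Each row of $U_i$ has at most one nonzero. Put
\[
Y_i=H_iD_i^{-1/2}U_i,\qquad Y=[Y_0,Y_1,\dots].
\]
The columns of $Y_i$ are odd, are harmonic outside $B_i$, and vanish on $B_{i+1}$. Columns from different stages are therefore orthogonal for $\hat\E$. Within a stage, the columns of $D_i^{-1/2}U_i$ are orthonormal for $\Sigma_i$, because $F_i$ is uncoupled. So the Gram matrix of $Y$ for $\hat\E$ has its eigenvalues in $[(1+\delta)^{-1},(1-\delta)^{-1}]$.

The matrix $Y$ has $(|B_0|-1)/2=m-m_0+|\mathcal S^+|$ columns. Append the $m_0-|\mathcal S^+|$ unused spare vectors to $\Theta Y$. This gives a square matrix $Q_*$. By \eqref{eq:isometry},
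\begin{equation}\label{eq:Qstar}
\text{the singular values of }A_1^{1/2}Q_*\text{ lie in }[1-2\delta,1+2\delta].
\end{equation}

\paragraph{Reconstruction from gradients.}
Because each level is a partition of unity,
\[
\sum_{C\in\C_{i-1}}\hat f(C)\chi_C-\sum_{C'\in\C_i}\hat f(C')\chi_{C'}=\sum_{C,C'}(\hat f(C)-\hat f(C'))\chi_C\chi_{C'} .
\]
Summed over $i$, the left side is $f$ minus a constant. Since $P\one=0$, we get $Pf=\sum_j(\partial_j\hat f)P\phi_j$, where $j$ runs over the links added in (ii). Hence $\Theta=\Phi\nabla$, where $\Phi$ has one column for each edge of $\hat\G$:
\[
\Phi_{:,j}=\begin{cases}
P\phi_j/\sqrt{c_j}&\text{for a link added in (ii)},\\
\sqrt{2c_j/\alpha_C}\;z_C&\text{for a star edge $(C,v)$ with }C\in\mathcal S^+,\\
0&\text{otherwise.}
\end{cases}
\]
Each edge of $\G$ meets at most $K$ of the sets $\supp\phi_j$. So $\E(\sum x_j\phi_j)\le K\sum x_j^2\E(\phi_j)$. The star columns form a matrix of norm at most $\sqrt2$ after multiplication by $A_1^{1/2}$. With \eqref{eq:P} and $1/\theta_2\le K$, this shows that
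\begin{equation}\label{eq:Phi}
\|A_1^{1/2}\Phi\|_2\le K .
\end{equation}
The price of $\Phi$ is $\Ot(m)$. Indeed, the link columns together have at most $K$ nonzeros in each row, and there are $\Ot(m)$ star columns, each of price at most 12.

\paragraph{Sparsification.}
Put $\mu_i=\max(12,\ \bar\nu/m_0,\ 6\bar\nu/|B_i|)$. Since $|B_i|\le2m+1$ and $\bar\nu/m_0\le K$, we have
\[
\mu_i|B_i|=\Ot(m).
\]
Every vertex outside $B_{i+1}$ has weight $\nu\le\mu_i$, by the choice of $\mathcal S$ and by \eqref{eq:greedy}. The column of $\Phi$ for a link $(C,C')$ has price at most $\min(\nu_C,\nu_{C'})$. So a column with price above $\mu_i$ belongs to a link with both ends in $B_{i+1}$, and the corresponding row of $\nabla Y_i$ is zero.

For each power of two $\pi$ with $1\le\pi\le2\mu_i$, form the class $J$ of edges whose columns have price in $(\pi/2,\pi]$. There are $\Oh(\Lambda)$ classes, and
\[
\Theta Y_i=\sum_J\Phi_{:,J}\,(\nabla H_iD_i^{-1/2})_{J,:}\,U_i .
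\]
Algorithm~\ref{alg:basis} replaces the middle factor by the matrix $X_{iJ}$ of Theorem~\ref{thm:compress}. By \eqref{eq:Phi}, running COMPRESS with accuracy $\delta/K$ makes $\|A_1^{1/2}(Q-Q_*)\|_2\le\delta$.

The product $X_{iJ}U_i$ has $\Ot(|J|+|B_i|)$ nonzeros. Each of them adds one column of $\Phi_{:,J}$ to one column of $Q$. The resulting price, and the number of operations, is at most
\[
\pi\,\Ot(|J|+|B_i|)=\Ot(m),
\]
because $\pi|J|$ is at most twice the price of $\Phi$ and $\pi|B_i|\le2\mu_i|B_i|$. There are $\Ot(1)$ stages and classes, so $Q$ has price $\Ot(m)$.

By \eqref{eq:A1} and \eqref{eq:Qstar}, the singular values of $A^{1/2}Q$ lie in $[1-4\delta,1+4\delta]$. Hence $\|Q^TAQ-I\|_2\le10\delta=\eps$. The first sparsification takes $\Ot(\nnz(A))$ operations, and all later steps together take $\Ot(m)$. This proves Theorem~\ref{thm:main}.

\section{Factorization based on the Sparse Basis}\label{sec:qr}
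Let $A=W^{-1}$. Algorithm~\ref{alg:qr} converts the problem to the Euclidean case as CHOL-EQR does in~\cite{LL}, with the sparse basis of $W$ in place of a Cholesky factor. Put $\delta=\eps/10$. We use the following result of~\cite{NN}. There is a random matrix $\Pi$ with $\Ot(n)$ rows and $\Ot(1)$ nonzeros per column that, with high probability, preserves squared norms on a fixed $n$-dimensional subspace within a factor $1\pm\delta$.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$Z\in\R^{m\times n}$; \ $W\in\R^{m\times m}$ positive definite and diagonally dominant}
\Output{$R\in\R^{n\times n}$}
compute $X$ by SPBASIS for $W$, with $p_i=\nnz(Z_{i,:})$ and accuracy $\delta$\;
$Y=\Pi(X^TZ)$\;
$R=\mathrm{chol}(Y^TY)$\;
\caption{SP-EQR}\label{alg:qr}
\end{algorithm}

Since $X$ is square, $\|X^TWX-I\|_2\le\delta$ implies $(1-\delta)A\preceq XX^T\preceq(1+\delta)A$. Therefore
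\[
(1-\delta)^2Z^TAZ\preceq R^TR\preceq(1+\delta)^2Z^TAZ,
\]
and $Q=ZR^{-1}$ satisfies $\|Q^TAQ-I\|_2\le\eps$. Forming $X^TZ$ takes
\[
\sum_i\nnz(X_{i,:})\nnz(Z_{i,:})=\Ot(\nnz(Z))
\]
multiplications. Applying $\Pi$ takes $\Ot(\nnz(Z))$ operations, and the last line takes $\Ot(n^\omega)$. This proves Theorem~\ref{thm:qr}(a).

For part (b), take $\eps=1/4$ and let $W^\sharp$ be given by (K1) with $\eta=\tau/10$. Starting from $y=0$, repeat
\[
y\leftarrow y+Q^TW^\sharp(b-Qy).
\]
Let $y_*=Rx_*$ and $r_*=b-Qy_*$, so that $Q^TAr_*=0$. The error $e=y-y_*$ obeys
\[
e\leftarrow(I-Q^TW^\sharp Q)e+Q^T(W^\sharp-A)r_* .
\]
The iteration matrix has norm at most $1/2$. The last term has norm at most $1.2\,\eta\|b\|_A$, and $\|y_*\|_2\le1.2\|b\|_A$. After $t$ steps, $x=R^{-1}y$ therefore satisfies
\[
\|Z(x-x_*)\|_A\le1.2\|e\|_2\le(2^{1-t}+3\eta)\|b\|_A .
\]
Thus $t=\Oh(\log(1/\tau))$ steps suffice. Each step needs one product with each of $Z$, $Z^T$ and $W^\sharp$, and two triangular solves. This proves part (b).

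\section{Lower Bounds}\label{sec:tight}
In this section $Q$ is any square matrix with $\|Q^TAQ-I\|_2\le1/2$. Then $QQ^T\succeq A^{-1}/2$, and each column $q$ has $\|q\|_A^2\le3/2$.

First let $A=\mathrm{tridiag}(-1,2,-1)$, with eigenvalues $4\sin^2(\pi j/(2m+2))$. A principal submatrix of order $s$ is a direct sum of matrices of the same kind, so its eigenvalues are at least $1/s^2$. Hence $\|q\|_2\le\nnz(q)\|q\|_A$, and
\[
\sqrt{3/2}\,\nnz(Q)\ge\sum_k\|Q_{:,k}\|_2\ge\|Q\|_*\ge\frac{\operatorname{tr}A^{-1/2}}{\sqrt2}\ge\frac{m+1}{\pi\sqrt2}\sum_{j=1}^m\frac1j .
\]

Next we drop diagonal dominance. Adjacency matrices of unbalanced expanders have the following property~\cite{BGIKS}. There are constants $d\ge2$ and $\alpha>0$ such that, for all large $m$, some zero-one matrix $B$ with $m$ columns, $d$ ones per column and at most $m/4$ rows satisfies $\|Bx\|_1\ge(d/2)\|x\|_1$ whenever $\nnz(x)\le\alpha m$.

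Split the rows of $B$ into pieces with at most $4d$ ones. This leaves at most $m/2$ rows and does not decrease $\|Bx\|_1$. Put $A=B^TB+m^{-3}I$. At least $m/2$ eigenvalues of $A$ equal $m^{-3}$, so $\|Q\|_F^2\ge m^4/4$. Every column of $Q$ has $\|q\|_2^2\le3m^3/2$. A column with at most $\alpha m$ nonzeros has $\|q\|_2^2\le m\|Bq\|_2^2\le3m/2$. For large $m$, at least $m/7$ columns must therefore have more than $\alpha m$ nonzeros.

\begin{theorem}
For $A=\mathrm{tridiag}(-1,2,-1)$, every square $Q$ with $\|Q^TAQ-I\|_2\le1/2$ has $\Omega(m\log m)$ nonzeros. There are positive definite matrices with $\Oh(1)$ nonzeros per row and condition number $\Oh(m^3)$ for which every such $Q$ has $\Omega(m^2)$ nonzeros.
\end{theorem}

\section{Conclusion}
A sparse, nearly orthonormal basis of any diagonally dominant inner product can be computed in nearly linear time, up to powers of $1/\eps$ and $\log\kappa$. With it, approximate oblique $QR$ factorization and generalized least squares for a diagonally dominant covariance matrix cost as much as their Euclidean counterparts, up to the same factors. At least one logarithm in the number of nonzeros is necessary, and no comparable basis exists for general sparse positive definite matrices.

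Several limitations remain. The basis is not triangular. Its cost is polynomial in $1/\eps$, so high accuracy must come from iteration, as in Theorem~\ref{thm:qr}(b). The exponents hidden in $\Ot$ are large, and we have not implemented the algorithms. Our analysis is in exact arithmetic, and a rounding error analysis of the kind given in~\cite{LL,RTSK} is left open.

\end{document}
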